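# A short proof of asymptotic optimality for averaging bounded density functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Density model averaging (DMA) mixes fitted parametric densities, with weights chosen by a penalized likelihood. Lin et al. (2026) showed that its Kullback–Leibler (KL) loss is asymptotically the lowest attainable by any weights. We give a short, self-contained proof for both a fixed and a diverging number of models. As in their work, the candidate densities are bounded above and away from zero, the scores and the penalty satisfy boundedness conditions, and the best mixture is not too close to the true density. The parameters are identifiable on compact sets in the fixed case and estimated at the usual rate in the diverging case. The proof replaces the log-likelihood ratio by a quadratic polynomial in the weights. Only finitely many sample means then have to be controlled, and their variances suffice. Several conditions of the original theorems, including one restriction on the number of models, turn out to be unnecessary.

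*Key words and phrases:* Asymptotic optimality, Density averaging, Kullback–Leibler loss, Quadratic bound, Weight choice.

## 1. Introduction

When several parametric families each describe part of a data set, it is natural to mix the fitted densities. Hall and Mitchell (2007) and Geweke and Amisano (2011) chose the mixing weights by the logarithmic score. Lin et al. (2026) added a penalty that extends Takeuchi's criterion and called the method density model averaging (DMA). Their main result is asymptotic optimality in the sense of Hansen (2007): under regularity conditions, the KL loss of DMA divided by the loss at the best weights tends to one in probability. Their Theorem 1 treats a fixed list of models, and their Theorem 2 lets the number $M$ of models and their largest dimension $p_{\max}$ diverge.

The difficulty is that the weights depend on the data and enter through a logarithm. The usual remedy is to control an empirical process over the whole weight set. For known densities bounded above and below, Rakhlin et al. (2005) did this by symmetrization and the contraction principle. Dalalyan and Sebbar (2018) combined strong convexity with a bound on the supremum of an empirical process. The simple analysis of exp-concave losses by Yang et al. (2017) uses a net and a concentration inequality for random vectors, and the general model averaging theory of Yu et al. (2024) uses stochastic equicontinuity. Compton et al. (2026) treated unbounded density ratios with other estimators and new covering theorems.

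In this paper we show that none of these tools is needed for DMA. For bounded densities, the negative log-likelihood ratio against the best mixture lies between two quadratics with the same linear term. That term has nonnegative mean, because the best mixture is a minimizer. Hence the excess loss is at most a constant times the mean of the *lower* quadratic. This quadratic is a convex combination of $M^2$ fixed bounded functions, so its mean is close to its sample mean for all weights at once. Its sample mean is in turn below the negative log-likelihood ratio that DMA nearly minimizes. This argument gives both theorems of Lin et al. (2026) under a subset of their conditions, listed in Section 3.

The ingredients are known. The lower quadratic bound is a case of the inequality for exp-concave functions in Hazan et al. (2007). Yang et al. (2017) used it together with the first-order condition at the population optimum, a condition familiar from log-optimal portfolios (Bell and Cover, 1980). Dalalyan and Sebbar (2018), the closest earlier work on the weights, also compare the KL loss with a quadratic form. Controlling a quadratic on the simplex through its coefficients is standard in least squares aggregation (Juditsky and Nemirovski, 2000). Our contribution is to combine these ideas so that the logarithm never has to be estimated uniformly in the weights.

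The proofs of Lin et al. (2026), and two further conditions assumed in their Theorem 1, are in a supplement that we have not been able to consult. We use nothing from it, and our comparisons with their work refer to their main text.

Section 2 describes the estimator, Section 3 gives the conditions and theorems, and Section 4 concludes. Complete proofs follow in the Supplementary Material.

## 2. The framework of density model averaging

Let $X_1,\dots,X_n$ be independent observations with density $g$, where $\int g\log g$ is finite so that the losses below are finite. Write
$$Ph=\int g(x)h(x)\,dx,\qquad P_nh=n^{-1}\sum_{i=1}^n h(X_i).$$
When $h$ depends on the data, $P$ integrates over $x$ only.

The $m$th candidate density is $f_m(x,\theta_m)$, $m=1,\dots,M$. It is continuous in $\theta_m$, which ranges over a compact set $\Theta_m\subset\mathbb R^{p_m}$. The maximum likelihood estimator over $\Theta_m$ is $\hat\theta_m$, and $\theta_{m0}$ is the unique minimizer of $P\log\{g/f_m(\cdot,\theta_m)\}$. Stack these vectors as $\hat\theta$ and $\theta_0$, and put $k=\sum_m p_m$ and $p_{\max}=\max_m p_m$.

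For $w$ in the simplex $\mathcal W=\{w\in[0,1]^M:\sum_m w_m=1\}$, define
$$f(x,\theta,w)=\sum_{m=1}^M w_mf_m(x,\theta_m),\qquad \hat f_w=f(\cdot,\hat\theta,w),\qquad f^*_w=f(\cdot,\theta_0,w).$$
The corresponding losses are
$$\mathrm{KL}(w)=P\log(g/\hat f_w),\qquad \mathrm{KL}^*(w)=P\log(g/f^*_w),\qquad \xi_n=\inf_{w\in\mathcal W}\mathrm{KL}^*(w).$$

Let $\hat J_m$ be the negative sample mean of the Hessian of $\log f_m$, and $\hat K_m$ the sample mean of the outer product of its gradient, both at $\hat\theta_m$. Put $t_m=\mathrm{tr}(\hat J_m^{-1}\hat K_m)$. The DMA weight vector $\hat w$ minimizes over $\mathcal W$ the criterion
$$C^{\mathrm{DMA}}(w)=-nP_n\log\hat f_w+\sum_{m=1}^M t_m\,P_n\left\{\frac{w_mf_m(\cdot,\hat\theta_m)}{\hat f_w}\right\},\tag{2.1}$$
which is (3.11) of Lin et al. (2026).

## 3. Asymptotic properties

### 3.1 Regularity conditions

We keep the numbering of Lin et al. (2026) and list only the conditions that we use. Here $\lambda_{\max}$ denotes the largest singular value, and $\aleph$ is a neighbourhood of $\theta_0$ on which $\log f(x,\cdot,w)$ is differentiable. It contains the ball of radius $\rho$ about $\theta_0$. The positive constants $\rho$, $c$ and $C$ do not depend on $n$.

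**Condition (C.1).** For all $m$, all $\theta_m\in\Theta_m$ and all $x$ in the support of $g$, we have $c\le f_m(x,\theta_m)\le C$.

**Condition (C.5).** $\max_m\lambda_{\max}(\hat K_m)=O_p(1)$ and $\max_m\lambda_{\max}(\hat J_m^{-1})=O_p(1)$.

**Condition (C.8).** $PG=O(k^{1/2})$, where
$$G(x)=\sup_{w\in\mathcal W}\,\sup_{\theta\in\aleph}\left\|\frac{\partial\log f(x,\theta,w)}{\partial\theta}\right\|.$$

**Condition (C.9).** $\max_m\|\hat\theta_m-\theta_{m0}\|=O_p(p_{\max}^{1/2}n^{-1/2})$.

The original Condition (C.1) also asks for a compact support, which we do not need. For fixed $k$, Condition (C.8) is their Condition (C.4). Condition (C.9) is a hypothesis of their Theorem 2, and we use it only in ours. Continuity in $\theta_m$ and uniqueness of $\theta_{m0}$ are implicit in their main text, which differentiates the likelihood and defines $\theta_{m0}$ as the minimizer. That text does not specify the size of $\aleph$, and we read it as not shrinking. Our proof also works for any $\aleph$ that contains the segment from $\theta_0$ to $\hat\theta$ with probability tending to one.

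### 3.2 Asymptotic optimality

We begin with a fixed list of models.

**Theorem 1.** *In the framework of Section 2, suppose that $g$ and the candidate models do not depend on $n$, and that the constant $\xi_n$ is positive. Under Conditions (C.1), (C.5) and (C.8),*
$$\frac{\mathrm{KL}(\hat w)}{\inf_{w\in\mathcal W}\mathrm{KL}(w)}\xrightarrow{p}1\qquad\text{as } n\to\infty.\tag{3.1}$$

This gives Theorem 1 of Lin et al. (2026). In that setting $\xi_n$ is determined by $g$ and the fixed models. Their Condition (C.6), that $1/(n^{(1-\delta)/2}\xi_n)=O(1)$ for some $0<\delta<1$, therefore says exactly that $\xi_n>0$. Their Conditions (C.2) and (C.3) are not used.

Next, we let the problem change with the sample size.

**Theorem 2.** *In the framework of Section 2, allow $g$, the candidate models, $M$ and $p_{\max}$ to depend on $n$. Under Conditions (C.1), (C.5), (C.8) and (C.9),*
$$\mathrm{KL}(\hat w)-\inf_{w\in\mathcal W}\mathrm{KL}(w)=O_p(Mp_{\max}n^{-1/2}).$$
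*Moreover, (3.1) holds if*
$$\frac{Mp_{\max}}{n^{1/2}\xi_n}\to0.\tag{3.2}$$

This gives Theorem 2 of Lin et al. (2026), since their Condition (C.10), $Mp_{\max}/(n^{(1-\delta)/2}\xi_n)=O(1)$, implies (3.2). Their Conditions (C.3) and (C.7) are not used, nor is their restriction $M\log(n^{(1-\delta)/2}\log n)/n^\delta\to0$. Theorem 2 also covers bounded $M$ and $p_{\max}$ with $\xi_n\to0$. In that case (C.9) is root-$n$ consistency and (C.6) implies (3.2).

**Remark 1.** Suppose that $p_{\max}$ is bounded and $\xi_n$ stays between two positive constants. The two original growth conditions give $M^2=O(n^{1-\delta})$ and $M=o(n^\delta)$, so they force $M=o(n^{1/3})$. Condition (3.2) allows $M=o(n^{1/2})$.

**Remark 2.** Lemma 1 below takes the place of the empirical process arguments cited in Section 1. Its only probabilistic input is the variance of a sample mean. Its error $Mn^{-1/2}$ is larger than the order $(\log M/n)^{1/2}$ available for known densities. This costs nothing here, because estimating $\theta_0$ already contributes $Mp_{\max}n^{-1/2}$ to our bound. For a fixed list of models one could cite a uniform law of large numbers instead, but that gives no rate and hence does not yield Theorem 2.

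## 4. Conclusion

For candidate densities bounded above and away from zero, and under the other conditions of Section 3, the asymptotic optimality of DMA follows from a quadratic bound on the logarithm, the mean value theorem and consistency of the parameter estimators. One argument serves for fixed and diverging lists of models. The lower bound on the densities is used in an essential way, and it would be useful to know how far it can be relaxed with an equally short proof.

## Supplementary Material

Throughout, $B=C/c\ge1$. By Condition (C.1), the ratio of any two mixtures of candidate densities lies in $[1/B,B]$ on the support of $g$. The function $\mathrm{KL}^*$ is continuous on $\mathcal W$, and we fix a minimizer $w^0$. It need not be unique or interior.

### S1. A quadratic bound for the weights

**Lemma 1.** *Under Condition (C.1), there is a random variable $\Delta\ge0$ with $E\Delta^2\le4B^2M^2/n$ such that, simultaneously for all $w\in\mathcal W$,*
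$$\mathrm{KL}^*(w)-\xi_n\le B^2\left\{P_n\log(f^*_{w^0}/f^*_w)+\Delta\right\}.$$

*Proof.* If $1/B\le1+r\le B$, the identity $r-\log(1+r)=r^2\int_0^1 s(1+sr)^{-1}ds$ gives
$$\frac{r^2}{2B}-r\;\le\;-\log(1+r)\;\le\;\frac{Br^2}{2}-r.\tag{S.1}$$
Put
$$r_m=\frac{f_m(\cdot,\theta_{m0})}{f^*_{w^0}}-1,\qquad r_w=\sum_m w_mr_m=\frac{f^*_w}{f^*_{w^0}}-1,\qquad q_w=\frac{r_w^2}{2B}-r_w.$$
For $0<s\le1$, the minimality of $w^0$ and (S.1) give
$$0\le \mathrm{KL}^*\{(1-s)w^0+sw\}-\xi_n=-P\log(1+sr_w)\le\tfrac12Bs^2Pr_w^2-sPr_w.$$
Dividing by $s$ and letting $s\downarrow0$ shows that $-Pr_w\ge0$. Taking $s=1$ and using $B\ge1$, we then obtain
$$\mathrm{KL}^*(w)-\xi_n\le\tfrac12BPr_w^2-Pr_w\le\tfrac12BPr_w^2-B^2Pr_w=B^2Pq_w.\tag{S.2}$$

Since the weights sum to one,
$$q_w=\sum_{j,l}w_jw_l\,q_{jl},\qquad\text{where } q_{jl}=\frac{r_jr_l}{2B}-r_j.$$
This is a convex combination of $M^2$ nonrandom functions. Let $\Delta=\max_{j,l}|(P-P_n)q_{jl}|$. By the left inequality in (S.1),
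$$Pq_w\le P_nq_w+\Delta\le P_n\log(f^*_{w^0}/f^*_w)+\Delta,$$
which together with (S.2) proves the stated inequality. Finally, $|r_j|\le B$ implies $|q_{jl}|\le2B$, so
$$E\Delta^2\le\sum_{j,l}n^{-1}\mathrm{Var}\{q_{jl}(X_1)\}\le4B^2M^2/n.\qquad\square$$

### S2. The penalty and the estimated parameters

**Lemma 2.** *Under Conditions (C.1), (C.5) and (C.8),*
$$\xi_n-e_n\le\inf_{w\in\mathcal W}\mathrm{KL}(w)\le\mathrm{KL}(\hat w)\le\xi_n+e_n,\tag{S.3}$$
*where*
$$e_n=O_p(k^{1/2})\,\|\hat\theta-\theta_0\|+O_p(Mn^{-1/2}+p_{\max}n^{-1}).$$
*In particular, (3.1) holds whenever $e_n/\xi_n\xrightarrow{p}0$.*

*Proof.* Let $T=\max_m|t_m|$. Since $|t_m|\le p_m\lambda_{\max}(\hat J_m^{-1})\lambda_{\max}(\hat K_m)$, Condition (C.5) gives $T=O_p(p_{\max})$. The coefficients of the $t_m$ in (2.1) are nonnegative and sum to one, so the penalty always lies in $[-T,T]$. Hence $C^{\mathrm{DMA}}(\hat w)\le C^{\mathrm{DMA}}(w^0)$ implies
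$$P_n\log(\hat f_{w^0}/\hat f_{\hat w})\le2T/n.\tag{S.4}$$

Let $D(x)=\sup_w|\log\hat f_w(x)-\log f^*_w(x)|$. If $\|\hat\theta-\theta_0\|<\rho$, the mean value theorem gives $D\le G\|\hat\theta-\theta_0\|$. Otherwise we use $D\le\log B$. In both cases
$$D\le(G+\rho^{-1}\log B)\,\|\hat\theta-\theta_0\|.$$
As $E(P_nG)=PG=O(k^{1/2})$, Markov's inequality yields
$$PD+P_nD=O_p(k^{1/2})\,\|\hat\theta-\theta_0\|.\tag{S.5}$$

By (S.4), $P_n\log(f^*_{w^0}/f^*_{\hat w})\le2T/n+2P_nD$. Lemma 1 holds for all weights at once, so it applies to $\hat w$ and gives
$$\mathrm{KL}^*(\hat w)\le\xi_n+B^2(2T/n+2P_nD+\Delta).$$
Also, $|\mathrm{KL}(w)-\mathrm{KL}^*(w)|\le PD$ for every $w$. Thus (S.3) holds with
$$e_n=PD+B^2(2T/n+2P_nD+\Delta).$$
This has the stated order by (S.5), $T=O_p(p_{\max})$ and $\Delta=O_p(Mn^{-1/2})$. When $e_n<\xi_n$, the ratio in (3.1) lies between $1$ and $(\xi_n+e_n)/(\xi_n-e_n)$, which proves the last claim. $\square$

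### S3. Proof of Theorem 1

Here $k$, $M$, $p_{\max}$ and $\xi_n>0$ are constants. By Lemma 2 it suffices to show that $\hat\theta_m\xrightarrow{p}\theta_{m0}$ for each $m$. We include the classical argument of Wald (1949).

Write $\ell_\vartheta=\log f_m(\cdot,\vartheta)$, which is uniformly bounded and continuous in $\vartheta$. Fix $\varepsilon>0$ and let $A=\{\vartheta\in\Theta_m:\|\vartheta-\theta_{m0}\|\ge\varepsilon\}$. Each $\vartheta\in A$ satisfies $P\ell_\vartheta<P\ell_{\theta_{m0}}$. By bounded convergence, it has an open neighbourhood $U$ in $\Theta_m$ with
$$P\sup_{\eta\in U}\ell_\eta<P\ell_{\theta_{m0}}.$$
Finitely many such sets cover the compact set $A$. By the weak law of large numbers, these finitely many inequalities all hold with $P_n$ in place of $P$, with probability tending to one. On that event no point of $A$ maximizes the likelihood, so $\|\hat\theta_m-\theta_{m0}\|<\varepsilon$. $\square$

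### S4. Proof of Theorem 2

We have $k\le Mp_{\max}$, and Condition (C.9) gives
$$\|\hat\theta-\theta_0\|\le M^{1/2}\max_m\|\hat\theta_m-\theta_{m0}\|=O_p\{(Mp_{\max}/n)^{1/2}\}.$$
Hence $e_n=O_p(Mp_{\max}n^{-1/2})$ in Lemma 2. The first assertion follows from (S.3). Under (3.2), $e_n/\xi_n\xrightarrow{p}0$, which gives (3.1). $\square$
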